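# From Descent to Convergence: Multiplicative Algorithms for Generalized Polynomial and Other Tame Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang and Oja proved that multiplicative updates do not increase a Nonnegative Matrix Factorization (NMF) objective built from finitely many monomials with real exponents. We strengthen their theorem in three ways, on a larger class of objectives. First, the decrease in one step bounds the motion of the whole split gradient, with a constant independent of the data and the dimensions. Second, under mild conditions on the loss and from every positive start, the approximation either tends to infinity, which coercivity excludes, or the unmodified iterates converge, up to rescaling of vanishing components. The limit is a KKT point unless the loss has slope $+\infty$ at a vanishing entry. This covers exponents of either sign, as well as linear, quadratic and tensor factorizations. Third, for convex monomials with nonnegative exponents, the update of one factor has an explicit $O(1/t)$ error bound with no condition number. Examples show that the rescaling, the slope condition and the sign condition cannot be dropped.**

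***Index Terms*—multiplicative update, nonnegative matrix factorization, auxiliary function, convergence, Łojasiewicz inequality.**

## I. Introduction

Multiplicative updates have been a standard tool for Nonnegative Matrix Factorization (NMF) since the work of Lee and Seung [1]. Yang and Oja [2, Theorem 1] gave them a common foundation. For every generalized polynomial objective they constructed an auxiliary function with only two exponents, whose minimizer is a multiplicative update. It follows that the objective values decrease. Whether the factors converge, and whether their limits satisfy the Karush-Kuhn-Tucker (KKT) conditions, was examined there only numerically.

Later answers have mostly changed the algorithm or the problem. Lin [3] modified the Euclidean rule. Takahashi et al. [4] imposed a positive floor on the variables and proved, for many rules from [2], that limit points are stationary for the floored problem. Zhao and Tan [5] studied regularized objectives and convergence to the set of stationary points. More recently, Hood and Schein [6] treated general tensor models and losses, and Leplat [7] obtained whole-sequence convergence for joint updates under the β-divergence. Both use a floor. For unmodified rules, Finesso and Spreij [8] analyzed the I-divergence and Badeau et al. [9] analyzed local stability.

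For one factor, potential function arguments go back to Csiszár and Tusnády [10] for the I-divergence and to Eggermont [11] for least squares. Zhao [12] and Chu and Li [13] give $O(1/t)$ bounds for logarithmically homogeneous objectives.

Two difficulties arise for the full class of [2]. Firstly, the two parts of the gradient may vanish or blow up at the boundary at unrelated rates, so the multiplying factors need not be bounded and the gradient need not be Lipschitz. Secondly, a mixture of exponents has no homogeneity.

After fixing notation in Section II, we resolve the first difficulty in Section III. The main new tool is Theorem 1, which uses the gap between the auxiliary function and the objective in place of a Lipschitz bound. We then apply the finite-length method of [14], [15]. The use of the Łojasiewicz inequality after a change of variables appears in [16], [17], and the sign argument at vanishing variables is classical [3], [8]. Section IV treats quadratic and non-separable problems. Section V resolves the second difficulty and gives the explicit rate. Section VI contains counterexamples, and Section VII states the remaining limitations.

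## II. Factorization Models and Multiplicative Updates

Let $x\in(0,\infty)^N$ list the unknown entries of the factors, and let $e$ index the entries of the approximation. We consider

$$F(x)=\sum_e\phi_e(Y_e),\qquad Y_e=\sum_{\mu\in I_e}Z_\mu,\qquad Z_\mu=c_\mu\prod_i x_i^{n_{\mu i}},$$

where the finite sets $I_e$ are nonempty and disjoint, $c_\mu>0$, and the $n_{\mu i}$ are nonnegative integers. We call the $Z_\mu$ *products*. For $\mathbf X\approx\mathbf{WH}$ they are the numbers $W_{jk}H_{kl}$.

We assume that $\phi_e'=P_e-Q_e$ on $(0,\infty)$, where each of $P_e,Q_e$ is either identically zero or positive and $C^1$. The nonzero ones must satisfy

$$-\Lambda\le\frac{yP_e'(y)}{P_e(y)}\le p-1,\qquad q-1\le\frac{yQ_e'(y)}{Q_e(y)}\le\Lambda \tag{1}$$

for constants with $q\le1\le p$ and $0<p-q\le\Lambda$.

Every generalized polynomial has such a splitting. Put the derivatives of the increasing monomials in $P_e$ and those of the decreasing monomials in $-Q_e$, counting a logarithm as exponent zero. The quotients in (1) are then weighted means of the exponents minus one. Hence we may take for $p$ and $q$ the numbers $\psi_{\max}$ and $\psi_{\min}$ of [2].

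Condition (1) is more general. For example, the relative Jensen-Shannon divergence, which [2] excludes, has $P_e=1$ and $Q_e=2X_e/(X_e+y)$, so that $p=1$ and $q=0$.

For $\mu\in I_e$ define the *masses* $m_\mu^+=Z_\mu P_e(Y_e)$ and $m_\mu^-=Z_\mu Q_e(Y_e)$. The split gradient $\partial_iF=\nabla_i^+-\nabla_i^-$ is given by

$$a_i=x_i\nabla_i^+=\sum_\mu n_{\mu i}m_\mu^+,\qquad b_i=x_i\nabla_i^-=\sum_\mu n_{\mu i}m_\mu^- .$$

We assume $a_i,b_i>0$, so that the update is defined and preserves positivity. For the usual divergences and positive factors, this holds when $\mathbf X$ has no zero row or column.

A *block* $B$ is a nonempty set of variables, such as one factor. Its degree is $n=\max_\mu\sum_{i\in B}n_{\mu i}$. Put

$$(\psi_+,\psi_-)=\begin{cases}(p,\ q),&n=1,\\ (np,\ n\min\{q,0\}),&n\ge2.\end{cases}$$

The update of $B$ leaves the other variables fixed and sets

$$x_i'=x_i\left(\frac{\nabla_i^-}{\nabla_i^+}\right)^{\eta}\quad(i\in B),\qquad \eta=\frac1{\psi_+-\psi_-}. \tag{2}$$

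For $n=1$ this is rule (14) of [2]. For $n=2$ it gives the α- and β-rules in Table I there. Any smaller positive exponent is obtained by enlarging $p$.

## III. Convergence for Separable Objectives

### A. The strengthened descent inequality

**Theorem 1.** *Let $x'$ be obtained from $x>0$ by (2), and let $\rho_\mu=Z_\mu(x')/Z_\mu(x)$. Then*

$$\sum_{i\in B}\big(\sqrt{a_i}-\sqrt{b_i}\big)^2+\sum_\mu m_\mu^+\big(\rho_\mu^{p/2}-1\big)^2+\sum_{\mu,\pm}\Big(\sqrt{m_\mu^\pm(x')}-\sqrt{m_\mu^\pm}\Big)^2\le C\,\big(F(x)-F(x')\big). \tag{3}$$

*Quantities without an argument are evaluated at $x$. The constant $C$ depends only on $p,q,\Lambda,n$.*

*Proof:* Constants in $O(\cdot)$ depend only on $p,q,\Lambda,n$. Write $\Delta=F(x)-F(x')$, $u_i=x_i'/x_i$, and

$$\ell_\psi(u)=\frac{u^\psi-1}{\psi},\qquad \ell_0(u)=\ln u .$$

Recall that $\ell_\psi(u)$ is nondecreasing in $\psi$.

*Step 1: An exact formula for the decrease*

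A *term* is a pair $(e,+)$ with $T=P_e\not\equiv0$, or a pair $(e,-)$ with $T=Q_e\not\equiv0$. For a fixed term, let $\mathbb E$ denote the average over $\mu\in I_e$ with weights $Z_\mu/Y_e$. Put

$$M=Y_eT(Y_e),\qquad R=\mathbb E\rho,\qquad \pi(\lambda)=\frac{T(\lambda Y_e)}{T(Y_e)},\qquad \ell(R)=\int_1^R\pi(\lambda)\,d\lambda .$$

Since $Y_e(x')=RY_e$, the term contributes $\pm M\ell(R)$ to $F(x')-F(x)$.

Let $L_\mu=\sum_{i\in B}n_{\mu i}\ell_{\psi_\pm}(u_i)$, with the sign of the term. Then

$$\begin{aligned}\ell(R)&\le\ell_p(R)\le\mathbb E\,\ell_p(\rho)\le\mathbb EL&&\text{for a positive term},\\ \ell(R)&\ge\ell_q(R)\ge\mathbb E\,\ell_q(\rho)\ge\mathbb EL&&\text{for a negative term}.\end{aligned} \tag{4}$$

In each line the first inequality follows by integrating (1), and the second is Jensen's. The third is an equality when $n=1$. When $n\ge2$, it follows from the arithmetic-geometric mean inequality

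$$\rho_\mu^{\psi}\le1+\sum_{i\in B}\frac{n_{\mu i}}n\big(u_i^{n\psi}-1\big),$$

applied with $\psi=p$, or with $\psi=q$ if $q<0$. If $q\ge0$, use $\ell_q\ge\ln$ instead.

Summing (4) over the terms gives the auxiliary function of [2]. Keeping the gaps gives the identity

$$\Delta=\sum_{i\in B}\big[b_i\ell_{\psi_-}(u_i)-a_i\ell_{\psi_+}(u_i)\big]+\sum_{\rm terms}M\,\big|\mathbb EL-\ell(R)\big|. \tag{5}$$

*Step 2: Bounding the first two sums*

Define $\omega_\psi(u)=(\ln u)^2$ if $|\ln u|\le1$, and $\omega_\psi(u)=1+|\ell_\psi(u)|$ otherwise. The following lemma is proved in Appendix B.

**Lemma 2.** *There is $c>0$, depending only on $\psi_\pm$, such that whenever $a,u>0$ and $b=au^{\psi_+-\psi_-}$,*

$$b\,\ell_{\psi_-}(u)-a\,\ell_{\psi_+}(u)\ge c\,\big[a\,\omega_{\psi_+}(u)+b\,\omega_{\psi_-}(u)\big].$$

The bracket is at least a constant multiple of $(\sqrt a-\sqrt b)^2$. This bounds the first sum in (3).

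For each term put

$$A_\mu=\sum_{i\in B}n_{\mu i}\,\omega_{\psi_\pm}(u_i),\qquad \delta=\mathbb EA+\big|\mathbb EL-\ell(R)\big| .$$

Lemma 2 and (5) give

$$\sum_{\rm terms}M\delta=O(\Delta). \tag{6}$$

Call $\mu$ *near* if $|\ln u_i|\le1$ for every variable occurring in $Z_\mu$, and *far* otherwise.

- For near $\mu$, Taylor expansion in the $\ln u_i$ shows that $(\rho_\mu-1)^2$, $(\rho_\mu^{p/2}-1)^2$ and $L_\mu-(\rho_\mu-1)$ are all $O(A_\mu)$.
- For far $\mu$, we have $A_\mu\ge1$ and $L_\mu=O(A_\mu)$.

If the term is positive and $\mu$ is far, then

$$(\rho_\mu^{p/2}-1)^2\le2+p\,\ell_p(\rho_\mu)\le2+pL_\mu=O(A_\mu).$$

Thus (6) bounds the second sum in (3).

*Step 3: Bounding the motion of the masses*

The update multiplies the mass of $\mu$ by $\rho_\mu\pi(R)$. By (6), it suffices to prove for each term that

$$V:=\mathbb E\Big(\sqrt{\rho\,\pi(R)}-1\Big)^2=O(\delta).$$

Let $\xi=\mathbb E[(\rho-1)\mathbf 1_{\rm near}]$ and $\zeta=\mathbb E[\rho\,\mathbf 1_{\rm far}]$. The estimates of Step 2 give $\mathbb E\mathbf 1_{\rm far}\le\delta$ and

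$$\xi=O(\sqrt\delta),\qquad R-1=\xi+\zeta+O(\delta),\qquad \ell(R)=\xi+O(\delta). \tag{7}$$

By (1), $|\ln\pi(\lambda)|\le\Lambda|\ln\lambda|$. Hence there is a constant $\delta_0>0$ such that $\delta\le\delta_0$ forces $|\ln R|\le1$.

Suppose first that $\delta\le\delta_0$. Then $R-1=O(|\ell(R)|)=O(\sqrt\delta)$. Consequently $\pi(R)=1+O(\sqrt\delta)$ and $\ell(R)=R-1+O(\delta)$. Comparing the last two relations in (7) now yields $\zeta=O(\delta)$. Therefore

$$\mathbb E(\sqrt\rho-1)^2\le\mathbb E\big[(\rho-1)^2\mathbf 1_{\rm near}\big]+\zeta+\mathbb E\mathbf 1_{\rm far}=O(\delta),$$

and

$$V\le2\pi(R)\,\mathbb E(\sqrt\rho-1)^2+2\big(\sqrt{\pi(R)}-1\big)^2=O(\delta).$$

Suppose next that $\delta>\delta_0$. Then $\ell(R)=O(\delta)$ by (7). Since $|(\lambda\pi(\lambda))'|\le(1+\Lambda)\pi(\lambda)$,

$$V\le1+R\pi(R)\le2+(1+\Lambda)|\ell(R)|=O(\delta).\qquad\blacksquare$$

From now on, $x^0>0$ is arbitrary and $x^{t+1}$ is obtained from $x^t$ by updating a block $B_t$. We require only that every variable be updated at least once in any $s$ consecutive steps. Ordinary alternation has $s=2$. Put $\Delta_t=F(x^t)-F(x^{t+1})$, and measure the violation of complementary slackness by

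$$\mathcal S(x)=\big\|\sqrt{a(x)}-\sqrt{b(x)}\big\|_2 .$$

**Corollary 3.** *We have $\mathcal S(x^t)^2\le C\,(F(x^t)-F(x^{t+s}))$, where $C$ depends only on $p,q,\Lambda,s$ and $\bar n=\max_\mu\sum_in_{\mu i}$.*

*Proof:* The number $\sqrt{a_i}$ is a weighted Euclidean norm of $\sqrt{m^+}$. The triangle inequality therefore gives

$$\big\|\sqrt{a(x')}-\sqrt{a(x)}\big\|_2^2\le\bar n\,\big\|\sqrt{m^+(x')}-\sqrt{m^+(x)}\big\|_2^2,$$

and likewise for $b$. By (3), the vector $\sqrt a-\sqrt b$ moves by $O(\sqrt{\Delta_t})$ in step $t$. Also by (3), its restriction to $B_t$ has norm $O(\sqrt{\Delta_t})$ before that step. The claim follows because $B_t,\dots,B_{t+s-1}$ cover all variables. ∎

### B. Convergence of the iterates

We consider two types of models.

- *Type I:* for each variable, some product is a constant times a positive power of that variable alone. This includes $\mathbf{WH}$ with $\mathbf H$ fixed. It also includes any model with a penalty on each variable, since a penalty is an additional entry $Y_e=x_i$.
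- *Type II:* $\mathbf{WH}$ with both factors unknown, or more generally a sum of rank-one tensors of order at least two. Each rank-one term is a *component*. To *balance* a component is to rescale its vectors so that their largest entries agree, without changing any product.

We assume the following about the losses.

- **(H1)** Each $P_e$ is positive and each $\phi_e$ is bounded below.
- **(H2)** As $y\to0$, either $\phi_e(y)\to\infty$, or $P_e(y)+Q_e(y)=O(y^{\sigma-1})$ for some $\sigma>0$.
- **(H3)** Each $\phi_e$ is tame in the sense of Appendix A.

For a generalized polynomial, (H1) implies the other two conditions once terms with equal nonpositive exponents are merged. Indeed, if a nonpositive exponent occurs, the smallest one makes $|\phi_e|$ tend to infinity at zero, and the lower bound fixes the sign. Otherwise the second alternative in (H2) holds.

At a boundary point $x^*$ we write

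$$\nabla_i^*=\sum_{e:\ \partial_iY_e(x^*)>0}\phi_e'\big(Y_e(x^*)\big)\,\partial_iY_e(x^*).$$

Here $\phi_e'(0)\in[-\infty,\infty]$ is the right limit, which exists by (H3). When all slopes are finite, $\nabla_i^*$ is the usual partial derivative.

**Theorem 4.** *Assume (H1)–(H3), and let the model be of Type I or II. Either $\max_eY_e(x^t)\to\infty$, which is impossible if every $\phi_e$ tends to infinity at infinity, or there is $x^*\ge0$ with the following properties.*

1) *We have $\sum_t\sqrt{\Delta_t}<\infty$ and $x^t\to x^*$. For Type II this holds after balancing the components that tend to zero. The other components need no rescaling.*
2) *We have $\nabla_i^*=0$ whenever $x_i^*>0$. If $\phi_e'(0)<+\infty$ for every $e$ with $Y_e(x^*)=0$, then also $\nabla_i^*\ge0$ for all $i$, so $x^*$ is a KKT point.*
3) *If the losses are generalized polynomials, then for some $\varepsilon>0$,*
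$$F(x^t)-F(x^*)=O(t^{-1-\varepsilon}),\qquad \|Z(x^t)-Z(x^*)\|=O(t^{-\varepsilon}).$$

*Proof:* Constants may now depend on the problem. By Theorem 1 and (H1), $F(x^t)$ decreases to a finite limit $F_\infty$. Put $v_t=F(x^t)-F_\infty$. If all losses tend to infinity at infinity, then $Y(x^t)$ is bounded.

Suppose that $\max_eY_e(x^t)$ does not tend to infinity. Then $Z(x^t)$ has a finite limit point $Z^*$. Let

$$\mathcal N=\big\{x>0:\ \|Z(x)^{p/2}-(Z^*)^{p/2}\|_\infty\le1\big\},$$

and choose $K$ such that $Y_e\le K$ on $\mathcal N$ for all $e$.

*Step 1: A Łojasiewicz inequality up to the boundary*

The functions $F$, $a$ and $b$ depend only on the products. Every point of $\mathcal N$ has the same products as a point of a fixed cube $(0,K')^N$. For Type I the point itself will do, and for Type II we balance all components.

Let $U$ be the part of this cube where $0<F-F_\infty<1$. On $U$ every $Y_e$ is bounded above. It is also bounded away from zero if $\phi_e(0+)=\infty$. Thus (H2) provides $\sigma\in(0,1]$ such that

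$$m_\mu^++m_\mu^-\le CZ_\mu Y_e^{\sigma-1}\le CZ_\mu^\sigma. \tag{8}$$

Hence $a_i+b_i\le Cx_i^\sigma$ on $U$. In the variables $z_i=x_i^{\sigma/2}$,

$$\left|\frac{\partial F}{\partial z_i}\right|=\frac2\sigma\,\frac{|a_i-b_i|}{z_i}\le C\,\big|\sqrt{a_i}-\sqrt{b_i}\big| .$$

Apply Appendix A to $F-F_\infty$ on the image of $U$ in these variables. We obtain a concave increasing function $\Psi$, with $\Psi(0)=\Psi(0+)=0$, such that

$$\Psi'(v_t)\,\mathcal S(x^t)\ge1 \tag{9}$$

whenever $x^t\in\mathcal N$ and $v_t>0$ is small enough.

*Step 2: Finite length*

Concavity, (9) and Corollary 3 give, for large $t$ with $x^t\in\mathcal N$,

$$\Psi(v_t)-\Psi(v_{t+s})\ge c\sqrt{v_t-v_{t+s}}\ge\frac c{\sqrt s}\sum_{t'=t}^{t+s-1}\sqrt{\Delta_{t'}} . \tag{10}$$

This holds trivially if $v_t=0$.

On $\mathcal N$, condition (1) gives $P_e(Y_e)\ge P_e(K)(Y_e/K)^{p-1}$, so $m_\mu^+\ge cZ_\mu^p$. The second sum in (3) then yields

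$$\big\|Z(x^{t+1})^{p/2}-Z(x^t)^{p/2}\big\|_\infty\le C\sqrt{\Delta_t}\qquad(x^t\in\mathcal N). \tag{11}$$

Take a large $t_0$ with $\|Z(x^{t_0})^{p/2}-(Z^*)^{p/2}\|_\infty<1/2$. Let $t_1\le\infty$ be the first later time at which the sequence is outside $\mathcal N$. Summing (10) over $t=t_0,t_0+s,\dots$ below $t_1$ gives

$$\sum_{t_0\le t<t_1}\sqrt{\Delta_t}\le C\,\Psi(v_{t_0}). \tag{12}$$

For large enough $t_0$, (11) and (12) bound the displacement up to time $t_1$ by $1/2$. Hence $t_1=\infty$. It follows that $\sum_t\sqrt{\Delta_t}<\infty$ and $Z(x^t)\to Z^*$.

*Step 3: Convergence of the factors*

Call a variable *active* if it occurs in a product with positive limit. For an active variable, $a_i(x^t)$ is bounded away from zero. By (3), each of its updates satisfies $|\sqrt{b_i/a_i}-1|\le C\sqrt{\Delta_t}$. Thus $\sum_t|\ln(x_i^{t+1}/x_i^t)|<\infty$, and $x_i^t$ has a positive limit $x_i^*$. Set $x_i^*=0$ for the inactive variables.

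For Type I, a power of each inactive variable tends to zero, so $x^t\to x^*$.

For Type II, consider a component containing a product with positive limit. Replacing one variable of that product by any other entry of the same vector gives another product. Hence every inactive variable of the component tends to zero. If a component contains no such product, all its products tend to zero, and so do all its variables after balancing. This proves 1).

*Step 4: The KKT conditions*

Let $x_i^*>0$. Corollary 3 and the boundedness of the masses give $a_i-b_i\to0$. By (8), which also holds along the sequence, products with limit zero contribute nothing to this limit. The remaining products contribute $x_i^*\nabla_i^*$. Hence $\nabla_i^*=0$.

Now let $x_i^*=0$ and assume the slope condition. If $x_i$ belongs to a vanishing component, then $\partial_iY(x^*)=0$ and $\nabla_i^*=0$. Otherwise $x_i^t\to0$ and $\partial_iY(x^t)\to\partial_iY(x^*)$ without rescaling. Each sequence $\phi_e'(Y_e(x^t))$ is bounded above, so

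$$\limsup_t\partial_iF(x^t)\le\nabla_i^* .$$

If $\nabla_i^*<0$, every sufficiently late update of $x_i$ would increase it. This contradicts $0<x_i^t\to0$, and 2) follows.

*Step 5: Rates*

For generalized polynomials, logarithms occur only in entries with $\phi_e(0+)=\infty$. On $U$, such entries lie in a compact subinterval of $(0,\infty)$. Appendix A therefore allows $\Psi(v)=Cv^{1-\theta}$ with $1/2<\theta<1$.

Now (9) and Corollary 3 give $v_t-v_{t+s}\ge cv_t^{2\theta}$ for large $t$. As long as $v_{t+s}>0$, convexity of $v^{1-2\theta}$ implies

$$v_{t+s}^{1-2\theta}-v_t^{1-2\theta}\ge c(2\theta-1).$$

So $v_t=O(t^{-1/(2\theta-1)})$, and $F_\infty=F(x^*)$ by continuity. Equations (11) and (12) give a power rate for $Z^{p/2}$, and hence for $Z$. ∎

### C. Summary for the standard divergences

Let $\mathbf X>0$. The Euclidean, I-, Itakura-Saito, α- ($\alpha\ne0$), β-, Log-Quad and αβ-Bregman objectives of [2, Table IV] are nonnegative generalized polynomials. Each loss decreases on $(0,X_e)$ and increases afterwards, so (H1) and the slope condition hold. Each tends to infinity at infinity, except the β-divergence with $\beta<-1$ in the parametrization of [2].

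The corresponding rules of [2, Table V] therefore converge to a KKT point from every positive start, in the sense of Theorem 4. For $\beta<-1$ they do so unless the approximation tends to infinity. Zero data entries are allowed for the Euclidean, I- and Log-Quad objectives, and for $\alpha>0$ or $\beta>0$, because the slopes at those entries are finite.

## IV. Quadratic Factorizations and a Non-Separable Case

The symmetric model $\mathbf{WW}^T$ contains the products $W_{jk}^2$. The projective model $\mathbf{WW}^T\mathbf X$ contains the products $W_{jk}^2X_{jl}$. Both are of Type I when $\mathbf X$ has no zero row. Theorem 4 thus gives convergence of $\mathbf W$ itself, with no rescaling, under the α- and β-rules of [2, Table I], with the same proviso for $\beta<-1$.

The non-separable objectives of [2, Table IV] reduce to separable ones.

**Corollary 5.** *Let $\mathbf X>0$, and let the model be $\mathbf{WH}$, $\mathbf{WW}^T$ or $\mathbf{WW}^T\mathbf X$. Consider the rules of [2] for the normalized Kullback-Leibler divergence, the Rényi divergence, or the γ-divergence with $\gamma>-1$. After multiplying each factor by a positive scalar at each step, the iterates converge to a KKT point in the sense of Theorem 4.*

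*Proof:* Pair these objectives with the I-divergence, the α-divergence of the same order, and the β-divergence with $\beta=\gamma$, respectively. Each rule equals (2) for its partner, with $q$ replaced by $\min\{q,0\}$, times a scalar common to the updated factor.

Scaling a factor multiplies all the partner's ratios $\nabla_i^-/\nabla_i^+$ by a common scalar. By induction, the two runs differ only by positive scalars. The partner's run converges to a KKT point $x^*$.

We have $Y(x^*)\ne0$. Otherwise $Y(x^t)<\mathbf X$ entrywise for large $t$, and no variable could decrease any more.

Summing $x_i^*\nabla_i^*=0$ over one factor gives $\sum_eY_eP_e=\sum_eY_eQ_e$ at $x^*$. The derivative of the non-separable objective with respect to $Y_e$ is

$$\frac{P_e}{\sum_{e'}Y_{e'}P_{e'}}-\frac{Q_e}{\sum_{e'}Y_{e'}Q_{e'}} .$$

At $x^*$ this is a fixed positive multiple of $P_e-Q_e$, so the KKT conditions carry over. ∎

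## V. An Explicit Rate for One Factor

We return to the setting of [2, Theorem 1]. The matrix $\mathbf H$ is fixed, so $Y$ is linear in $x$, and all variables form one block. Write

$$\mathcal P(x)=\sum_e\int_0^{Y_e}P_e(y)\,dy,\qquad \mathcal Q=\mathcal P-F .$$

**Theorem 6.** *Suppose that each $P_e$ is nondecreasing, each $Q_e$ is nonincreasing, and $q\ge0$. Let $x^*$ minimize $F$ on the closed orthant. Put $w_i=a_i(x^*)$ when $x_i^*>0$, and*

$$\mathcal E(x)=(p-q)\Big[\mathcal P(x)-\mathcal P(x^*)+\sum_{x_i^*>0}w_i\ln\frac{x_i^*}{x_i}\Big]+|q|\,\big(F(x)-F(x^*)\big).$$

*Then the iterates of (2) satisfy*

$$\sum_{t\ge0}\big(F(x^t)-F(x^*)\big)\le\mathcal E(x^0),\qquad F(x^t)-F(x^*)\le\frac{\mathcal E(x^0)}{t+1}. \tag{13}$$

For a generalized polynomial, the hypothesis says that all monomials are convex and have nonnegative exponents. This includes the Log-Quad cost, $0\le\beta\le1$, and all nonzero $\alpha\le1$.

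*Proof:* Stars denote values at $x^*$, and sums involving $w_i$ run over $x_i^*>0$. For these indices $\nabla_i^{+*}=\nabla_i^{-*}$. Convexity and monotonicity of $\mathcal P$ give

$$\mathcal P(x)-\mathcal P^*\ge\sum_iw_i\Big(\frac{x_i}{x_i^*}-1\Big)\ge\sum_iw_i\ln\frac{x_i}{x_i^*},$$

so $\mathcal E\ge0$.

*Step 1: The change of the potential*

Up to an additive constant, $\mathcal E=p\mathcal P-q\mathcal Q-(p-q)\sum_iw_i\ln x_i$. By (4) and $q\ge0$, one update raises $p\mathcal P-q\mathcal Q$ by at most

$$\sum_i\big[a_i(u_i^p-1)-b_i(u_i^q-1)\big]=\sum_i(b_i-a_i),$$

where we used $a_iu_i^p=b_iu_i^q$. Therefore

$$\mathcal E(x')-\mathcal E(x)\le\sum_eY_e(Q_e-P_e)+\sum_iw_i\ln\frac{\nabla_i^+}{\nabla_i^{+*}}-\sum_iw_i\ln\frac{\nabla_i^-}{\nabla_i^{-*}} . \tag{14}$$

*Step 2: Comparison with the optimum*

Put $\nu_e=Y_e^*Q_e^*$ if $Y_e^*>0$, and $\nu_e=0$ otherwise. Then $\sum_e\nu_e=\sum_iw_i$. The inequality $\ln y\le y-1$ and Jensen's inequality give, respectively,

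$$\sum_iw_i\ln\frac{\nabla_i^+}{\nabla_i^{+*}}\le\sum_e\big(Y_e^*P_e-\nu_e\big),\qquad \sum_iw_i\ln\frac{\nabla_i^-}{\nabla_i^{-*}}\ge\sum_e\nu_e\ln\frac{Q_e}{Q_e^*},$$

where logarithmic summands with $\nu_e=0$ are zero. The right side of (14) is thus at most

$$\sum_e(Y_e^*-Y_e)P_e+\sum_e\Big[Y_eQ_e-\nu_e-\nu_e\ln\frac{Q_e}{Q_e^*}\Big].$$

The first sum is at most $\mathcal P^*-\mathcal P(x)$ by convexity.

We claim that each bracket is at most $\int_{Y_e^*}^{Y_e}Q_e$. This is trivial if $Q_e\equiv0$, and it follows from monotonicity of $Q_e$ if $Y_e^*=0$. In the remaining case, regard the bracket minus the integral as a function of $y=Y_e$. It vanishes at $Y_e^*$ and has derivative

$$\frac{Q_e'(y)}{Q_e(y)}\big(yQ_e(y)-\nu_e\big).$$

The first factor is nonpositive. The function $yQ_e(y)$ is nondecreasing by (1), because $q\ge0$. So the difference is largest at $Y_e^*$, which proves the claim.

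Altogether, $\mathcal E(x')-\mathcal E(x)\le F^*-F(x)$. Summing over the steps and using monotonicity of $F(x^t)$ gives (13). ∎

For the I-divergence, (13) recovers the known bound (see [12], [13]). The next corollary removes all dependence on $\mathbf H$ throughout the convex range of β.

**Corollary 7.** *Let $0\le\beta\le1$ and $p=1+\beta$, and let $\mathbf H$ have $r$ rows. Start from $W_{jk}=\|\mathbf X_{j\cdot}\|_p/(r\|\mathbf H_{k\cdot}\|_p)$. After $t$ updates of $\mathbf W$, the β-divergence exceeds its minimum over $\mathbf W$ by at most*

$$\frac{1+\ln r}{t+1}\sum_{jl}X_{jl}^{1+\beta}.$$

*Proof:* The rows decouple, so consider one row $X$. Here $q=\beta$ and $p-q=1$. Optimality and Hölder's inequality give

$$\sum_iw_i=\|Y^*\|_p^p=\sum_eX_e(Y_e^*)^\beta\le\|X\|_p\|Y^*\|_p^\beta .$$

Hence $\|Y^*\|_p\le\|X\|_p$, which implies $x^*\le rx^0$.

Up to a constant, $p\mathcal P-q\mathcal Q$ equals $\sum_e(Y_e^p-X_eY_e^\beta)$. This expression vanishes at $x^*$, and it is at most $\|X\|_p^p$ at $x^0$ by the triangle inequality. Thus $\mathcal E(x^0)\le(1+\ln r)\|X\|_p^p$. ∎

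## VI. Counterexamples

The first two examples use ordinary alternation with generalized polynomials. As in the Log-Quad cost of [2], a positive exponent may occur in both $P_e$ and $Q_e$.

### A. Vanishing components must be balanced

Let $\mathbf W=(w_1,w_2)^T$, let $\mathbf H=h$ be a scalar, and put $y_j=w_jh$. Take

$$P_1=2^{12},\qquad Q_1=1,\qquad P_2=y^2+y^3,\qquad Q_2=8y^2 .$$

Both losses are coercive, and $\eta=1/3$. A $\mathbf W$-step multiplies $y_1$ by $2^{-4}$ and $y_2$ by $2(1+y_2)^{-1/3}$.

Start from $w_1=h=1$ and $w_2=2^{-4}$. After the first $\mathbf W$-step we have $8y_2^3\le y_1$ and $y_2\le1$. Under these conditions, an $\mathbf H$-step multiplies $h$ by at most $2^{-11/3}$. Together with the next $\mathbf W$-step, it multiplies $y_2^3/y_1$ by at most $2^{7-22/3}<1$, and it decreases $y_2$.

The conditions therefore persist. Every $\mathbf W$-step multiplies $w_2$ by at least $2^{2/3}$, so the unbalanced iterates are unbounded.

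### B. An infinite slope can produce a non-KKT limit

Consider a rank-one $2\times2$ model with $Y_{jl}=w_jh_l$ and

$$(P,Q)_{11}=(P,Q)_{21}=(y,1),\qquad (P,Q)_{12}=(2,1),\qquad (P,Q)_{22}=(y^{-1/2},0).$$

Conditions (H1)–(H3) hold, and $\eta=1$. Put $y=w_1h_1$, $f=w_2/w_1$ and $g=h_2/h_1$. Start in the region

$$1\le y\le1.01,\qquad g\le0.01,\qquad f\le0.01\,g .$$

A $\mathbf W$-step multiplies $w_1$ by $(1+g)/(y+2g)\in[0.97,1]$, and $w_2$ by at most $\sqrt{yf/g}\le0.101$. Thus $f$ is multiplied by at most $0.11$.

With the updated $y$ and $f$, the $\mathbf H$-step replaces $y$ by $(1+f)/(1+f^2)\in[1,1.01]$. It multiplies $h_1$ by a number in $[0.99,1.05]$, and $h_2$ by $(2+\sqrt{f/(gy)})^{-1}\in[0.48,0.5]$. Thus $g$ is multiplied by a number in $[0.45,0.51]$.

The region is invariant, $f,g\to0$ and $y\to1$. At the limit $w_2=h_2=0$ and $\partial F/\partial w_2=-h_1<0$. So the KKT conditions fail for an open set of starting points.

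### C. The order and the sign condition in Theorem 6

For the I-divergence, take $X=(1,0)$, $Y=(x_1+x_2,\ \epsilon x_2)$ and $x^0=(1/2,1/2)$. Then $x_2^t/x_1^t=(1+\epsilon)^{-t}$ and $\mathcal E(x^0)=\ln2+\epsilon/2$. For $\epsilon=1/t$, the error at step $t$ is at least $\epsilon x_2^t\ge1/(6t)$. Hence the order $1/t$ cannot be improved uniformly.

Now fix any $\alpha>1$ and take $P_e=1$, $Q_e=(X_e/y)^\alpha$. This is a multiple of the α-divergence. Its monomials are convex, but $q=1-\alpha<0$. For small $\epsilon$, put $\lambda=\epsilon^{\alpha/(\alpha-1)}$ and

$$X=(1,\epsilon),\qquad Y=(x_1,\ \lambda x_1+x_2),\qquad x^0=\big(1,\ \lambda\exp(-1/\epsilon)\big).$$

The minimizer is $(1,\epsilon-\lambda)$, and $\mathcal E(x^0)$ stays bounded as $\epsilon\to0$. The updates satisfy

$$(x_1')^\alpha=\frac{1+\lambda\epsilon^\alpha(x_1/Y_2)^\alpha}{1+\lambda}\in\Big[\frac12,2\Big],\qquad \frac{x_2'}{x_2}=\frac\epsilon{Y_2}\le\frac{2\epsilon}\lambda .$$

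So $Y_2\le3\lambda$ for all $t\le1/(\epsilon\ln(2\epsilon/\lambda))$, and this time tends to infinity as $\epsilon\to0$. Throughout it, the error is at least $(3^{1-\alpha}-\alpha\epsilon)/(\alpha-1)$. Thus (13) fails even with an arbitrary constant factor. Among α-divergences with $\alpha\ne0$, the bound holds exactly when $\alpha\le1$.

## VII. Discussion

The auxiliary function of Yang and Oja yields more than descent once its gap is retained. It gives convergence of the unmodified iterates for a wide class of losses, and an explicit rate for convex monomials with nonnegative exponents.

Several cases are not settled here. Theorem 4 excludes missing entries, for which $P_e=Q_e=0$. It also does not cover the exponential rule for the dual I-divergence, which is not of the form (2), or non-separable objectives beyond those of Corollary 5. Its exponent $\varepsilon$ is not explicit, and its KKT limit need not be a local minimum. Theorem 6 concerns the multiplicative rule itself; other algorithms are faster for particular losses, such as least squares [21].

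## Appendix A: Facts on Tame Functions

A function is *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [19]. This includes every function built from arithmetic operations, real powers, exponentials and logarithms. Derivatives of definable functions are definable, and a definable function of one variable is monotone near $0+$.

We use the following result of Kurdyka [18, Theorem 1]. Let $f$ be a positive differentiable function on a bounded open set, definable in an o-minimal structure. Then there are $c,\bar v>0$ and a positive, strictly increasing, definable $C^1$ function $\Psi$ such that

$$\Psi'(f(z))\,\|\nabla f(z)\|\ge c\qquad\text{whenever }f(z)<\bar v .$$

We may scale $\Psi$ and subtract $\Psi(0+)$. We may also take $\Psi$ concave near zero: its derivative is monotone there, and if the derivative is nondecreasing, a linear function can replace $\Psi$.

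Functions built from real powers and analytic functions restricted to compact intervals are definable in the smaller o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$. There, every definable function of one variable that is nonzero near $0+$ is asymptotic to a constant times a power [20]. Since $\Psi'$ is integrable at zero, in this case we may take $\Psi(v)=Cv^{1-\theta}$ with $1/2<\theta<1$.

## Appendix B: Proof of Lemma 2

*Proof:* By homogeneity, take $a=1$. Put $\kappa=\psi_+-\psi_->0$. The left side is

$$g(u)=u^\kappa\ell_{\psi_-}(u)-\ell_{\psi_+}(u)=\int_1^u(u^\kappa-\lambda^\kappa)\,\lambda^{\psi_--1}\,d\lambda ,$$

which is continuous and positive for $u\ne1$. The bracket $h(u)=\omega_{\psi_+}(u)+u^\kappa\omega_{\psi_-}(u)$ is bounded on compact subsets of $(0,\infty)$. It remains to compare $g$ and $h$ in three limits.

1) As $u\to1$, we have $g(u)\sim\frac\kappa2(\ln u)^2$ and $h(u)\sim2(\ln u)^2$.

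2) As $u\to0$, we have $u^\kappa\ell_{\psi_-}(u)\to0$, because $\kappa>0$ and $\psi_+>0$. Hence $g(u)\to1/\psi_+$ and $h(u)\to1+1/\psi_+$.

3) As $u\to\infty$, the function $\ell_{\psi_-}(u)$ is positive and increasing, and
$$\frac{\ell_{\psi_+}(u)}{u^\kappa\ell_{\psi_-}(u)}\to\frac{\max\{\psi_-,0\}}{\psi_+}<1 .$$
So both $g$ and $h$ have the exact order $u^\kappa\ell_{\psi_-}(u)$.

Therefore $g/h$ is bounded away from zero. ∎
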